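\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\tilde P}
\newcommand{\ttau}{\tilde\tau}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Overload and Critical Load in a Stochastic Ring Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the stochastic ring network of Storm, Kager, Mandjes and Borst outside its stability region, and prove their conjecture on its behavior in overload. If the nonlinear throughput equation has a unique solution, then all throughputs and growth rates converge almost surely to the values it predicts. If in addition no queue is exactly critical, then saturating the growing queues leaves a stable Markov chain. Uniqueness holds for all arrival rates when any two vehicle types share an exit. It cannot be dropped: we give a ring in which a throughput has no almost sure limit and obeys the arcsine law. On the boundary of the stability region, we prove null recurrence when exactly one station is critically loaded. Our method also proves the 1994 ergodicity conjecture of Fayolle and Lasgouttes for their taxicab polling model, with positive mean travel times and one essential class for the empty routing.

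\medskip
\noindent
{\sc Keywords.} Ring-topology queueing networks $\diamond$ Overload $\diamond$ Local stability $\diamond$ Fluid models $\diamond$ Polling systems $\diamond$ Null recurrence
\end{abstract}

\section{Introduction}

This paper is about a ring network that is offered more traffic than it can carry. Vehicles wait at on-ramps, move onto a ring of cells when a gap passes, and leave at a random exit whose distribution depends on where they entered. The model was introduced for roundabouts in~\cite{SBKM}, and it also describes slotted communication rings. Storm, Kager, Mandjes and Borst~\cite{SKMB} proved that it is positive recurrent exactly when the nominal load of every station is below~1, and observed that it is transient when some load exceeds~1.

Transience does not tell us which queues grow, how fast they grow, or what happens to the others. The nominal loads do not answer these questions either, because traffic that is held up at one ramp frees capacity for other ramps. In~\cite[Section~7]{SKMB}, ergodic behavior of the cells is \emph{assumed}, and a nonlinear equation for their vacancy rates is derived from this assumption. It is conjectured there that if the equation has a unique solution, and no vacancy rate equals the corresponding arrival rate, then this solution gives the growth rates and identifies a stable subsystem. The case of maximal load equal to~1 is left open.

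Our main result, Theorem~\ref{thm:main}, proves this conjecture for every ring size and every routing, with no ergodicity assumption. For the growth rates we need only uniqueness of the solution, and without uniqueness we still obtain an almost sure upper bound on each throughput. We complement this in four ways. We show that uniqueness holds for all arrival rates if any two vehicle types have a common exit (Proposition~\ref{prop:unique}). We show that without uniqueness the assumed ergodic behavior can fail (Proposition~\ref{prop:arcsine}). We prove that the ring is null recurrent if one station has load~1 and all others have smaller load (Theorem~\ref{thm:critical}). Finally, we prove the conjecture of Fayolle and Lasgouttes~\cite[Section~4.2]{FL} that their necessary conditions for ergodicity of a polling system with state-dependent routing are also sufficient (Theorem~\ref{thm:taxi}). Here we assume positive mean travel times and, as is needed to define their conditions uniquely, a single essential class for the routing of the empty server.

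\bigskip

The classical result of this kind is the theorem of Goodman and Massey~\cite{GM} on non-ergodic Jackson networks; see also~\cite{CM}, and~\cite{AFSW} for the notion of local stability. For Jackson networks, Popov~\cite{Popov} has recently classified the critical case as well. These results use monotonicity or a product-form invariant measure. The ring has no product form~\cite{SBKM}, and more traffic at one ramp may block a second ramp and so relieve a third. In other models, a solution of the traffic equations need not describe the dynamics at all. Priority networks can be unstable at subcritical load~\cite{RS}, and overloaded polling systems can oscillate forever on the fluid scale~\cite{RFZ}. A separate study of the solution set of the ring equation is announced in~\cite{SKMB}. We have not been able to consult it, and the algebraic facts in Section~\ref{sec:polling} may overlap with it.

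\bigskip

Our approach is to follow the empty slots instead of the vehicles. Each slot is a server that polls the queues, with one routing matrix after it finds a vehicle and another after it finds none. This is a many-server version of the model in~\cite{FL}. In these terms the throughput equation becomes an order-preserving conservation law together with one normalization. Conservation forces the upper envelope of all fluid limits to solve the conservation law exactly. The main difficulty is that the envelope may violate the normalization. We remove the excess by subtracting circulations of slots from the envelope and from an extremal fluid limit at the same time. This rests on a maximum principle, which extends the workload argument for rings in~\cite{TG,DW,SKMB} to arbitrary pairs of routing matrices. The passage from fluid models to Markov chains follows~\cite{RS,Dai}.

\bigskip

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results for the ring. Section~\ref{sec:polling} sets up the polling formulation, which we use in Section~\ref{sec:proof} to prove the main result. Section~\ref{sec:boundary} treats critical load and non-uniqueness, Section~\ref{sec:related} treats the taxicab model, and Section~\ref{sec:conclusion} lists what remains open. Two routine lemmas are proved in the appendices.

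\emph{Notation.} Vectors are columns, $e$ is the vector of ones, and $\abs{\,\cdot\,}$ is the $\ell^1$-norm. Inequalities, minima~$\wedge$ and positive parts are taken componentwise. We write $x_S$ for the restriction of $x$ to a set~$S$ of indices. Stochastic matrices have \emph{column} sums~1, so that $P_{ij}$ is the probability of a step from $j$ to~$i$. For such a matrix, $j$ \emph{leads to}~$i$ if $(P^n)_{ij}>0$ for some $n\geq0$. A \emph{closed class} is a closed communicating class, and the matrix is \emph{unichain} if it has only one. The letter~$\kappa$ denotes constants that depend only on the parameters.

\section{Model description}
\label{sec:model}

We use the model of~\cite{SKMB}. There are $L$ cells, indexed modulo~$L$, and a queue at each cell; together they form a \emph{station}. At time $t\in\Z_+$, queue~$i$ has length~$Q_i(t)$ and cell~$i$ has state $C_i(t)\in\{0,\dots,L\}$. State~$0$ means that the cell is empty. State $j\geq1$ means that it holds a vehicle of \emph{type}~$j$, that is, one that came from queue~$j$. All stations are updated simultaneously:
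\begin{itemize}
\item If $C_i(t)=0$ and $Q_i(t)=0$, then $C_{i+1}(t+1)=0$.
\item If $C_i(t)=0$ and $Q_i(t)>0$, then one vehicle leaves queue~$i$ and $C_{i+1}(t+1)=i$.
\item If $C_i(t)=j\geq1$, then with probability~$q_{ij}$ the vehicle exits and $C_{i+1}(t+1)=0$. Otherwise $C_{i+1}(t+1)=j$.
\end{itemize}
After this, a new vehicle joins queue~$i$ with probability $p_i\in[0,1)$. All random choices are independent, and we assume $\prod_i(1-q_{ij})<1$ for every~$j$. Then $(Q(t),C(t))$ is a Markov chain, and the empty state can be reached from every state.

A vehicle of type~$j$ occupies the cells $j+1,\dots,j+T_j$ in turn, where $T_j\geq1$ is a random variable with finite mean. Let $N_{ij}$ be the number of times it occupies cell~$i$, and put
\[
b_{ij}:=\E N_{ij},\qquad B:=(b_{ij}),\qquad M:=I+B,\qquad \rho:=Mp.
\]
The vector $\rho$ contains the nominal loads. By~\cite[Theorem~3.4]{SKMB}, the empty state is positive recurrent if and only if $\rho_i<1$ for all~$i$.

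We split the times at which cell~$i$ is empty into those that are used and those that are not:
\[
X_i(t):=\#\{s<t\colon C_i(s)=0,\ Q_i(s)>0\},\qquad
Y_i(t):=\#\{s<t\colon C_i(s)=0,\ Q_i(s)=0\}.
\]
With $A_i(t)$ the number of arrivals to queue~$i$ up to time~$t$, we have $Q(t)=Q(0)+A(t)-X(t)$.

We also allow infinite queue lengths. Given a set $S$ of stations, put $Q_i\equiv\infty$ for $i\notin S$. Then $(Q_S(t),C(t))$ is a Markov chain, which we call the \emph{reduced chain} of~$S$.

\section{Throughput equation and main result}
\label{sec:results}

\subsection{The overloaded ring}

If cell~$j$ is empty a fraction $u_j$ of the time, one expects queue~$j$ to have throughput $u_j\wedge p_j$. This suggests the \emph{throughput equation} of~\cite[Section~7]{SKMB},
\begin{equation}\label{eq:throughput}
u_i=1-\sum_{j=1}^L b_{ij}\,(u_j\wedge p_j),\qquad i=1,\dots,L.
\end{equation}
Let $\Sigma$ be its set of solutions in~$\R_+^L$. A solution has a \emph{tie} at~$i$ if $u_i=p_i$. We call a countable Markov chain \emph{stable} if it has finitely many recurrent classes, all of them positive recurrent, and from every state it enters one of them in finite expected time.

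\begin{theorem}[Main result]\label{thm:main}
For all parameters, $\Sigma$ is non-empty and compact, and the following holds for every initial state with finite queues.
\begin{enumerate}
\item[(a)] Almost surely, $\limsup_{t\to\infty}(X_i(t)+Y_i(t))/t\leq\max_{u\in\Sigma}u_i$ for all~$i$.
\item[(b)] If $\Sigma=\{u\}$, then almost surely
\[
X(t)/t\to u\wedge p\qquad\text{and}\qquad Q(t)/t\to(p-u)^+.
\]
The fraction of time that cell~$i$ spends in state~$j$ converges almost surely to~$\tilde\pi_{ij}$, where $\tilde\pi_{i0}:=u_i$ and $\tilde\pi_{ij}:=b_{ij}(u_j\wedge p_j)$ for $j\geq1$.
\item[(c)] Suppose that $\Sigma=\{u\}$ and $u$ has no ties, and let $S:=\{i\colon p_i<u_i\}$. Then the reduced chain of~$S$ is stable, and each of its stationary distributions has the cell marginals~$\tilde\pi_{ij}$. In the original chain, the family $\{Q_S(t)\colon t\in\Z_+\}$ is tight.
\item[(d)] If, in the situation of (c), all $q_{ij}$ lie in~$(0,1)$, then the reduced chain has a unique stationary distribution. In the original chain, the law of $(Q_S(t),C(t))$ converges to it in total variation.
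\end{enumerate}
\end{theorem}

As an illustration, take $L=2$, $q_{11}=q_{12}=3/4$, $q_{21}=q_{22}=1/2$ and $p=(1/2,1/2)$. Then
\[
B=\frac17\begin{pmatrix}4&8\\8&2\end{pmatrix},\qquad
\rho=\Bigl(\frac{19}{14},\frac{17}{14}\Bigr),\qquad
u=\Bigl(\frac3{11},\frac6{11}\Bigr).
\]
Both stations are nominally overloaded. Yet only queue~1 grows, at rate~$5/22$, and the length of queue~2 converges in distribution.

Part~(d) does need an extra assumption. Suppose that $L=2$, $T_1=T_2=2$, and both queues are saturated. Then each of the two rotating slots is empty once every three steps, so the reduced chain is periodic and has several recurrent classes.

\subsection{Conditions for uniqueness}

Define the stochastic matrix $P$ by
\begin{equation}\label{eq:P}
P_{ij}:=\PP(j+T_j+1\equiv i \bmod L).
\end{equation}
Thus $P_{ij}>0$ if and only if a vehicle of type~$j$ can exit at cell~$i-1$.

\begin{proposition}\label{prop:unique}
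\begin{enumerate}
\item[(a)] Suppose that for any two types $j,k$ with $p_j,p_k>0$ there is a cell at which both can exit. Then $\Sigma$ is a single point. In particular, this holds for every~$p$ if all $q_{ij}$ lie in~$(0,1)$.
\item[(b)] If $P$ is unichain, then for all $p$ outside a finite union of affine hyperplanes, $\Sigma$ is a single point without ties.
\end{enumerate}
\end{proposition}

The next example has a unichain matrix~$P$. It shows that on the exceptional hyperplanes even the law of large numbers can fail.

\begin{proposition}\label{prop:arcsine}
Let $L=4$, and let $q_{ij}=1$ for even~$i$ and $q_{ij}=0$ for odd~$i$. Let $p=(\alpha,\beta,\alpha,\beta)$ with $0<1-\alpha<\beta<1$. Then, for every initial state with finite queues, $X_2(t)/t$ converges in distribution to $(1-\alpha)\Lambda$, where $\Lambda$ has the arcsine law on~$[0,1]$. Almost surely, $X_2(t)/t$ does not converge.
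\end{proposition}

\subsection{The critically loaded ring}

\begin{theorem}\label{thm:critical}
If $\rho_c=1$ for one station~$c$ and $\rho_i<1$ for all $i\neq c$, then the empty state is null recurrent.
\end{theorem}

\section{Polling formulation}
\label{sec:polling}

View the ring as $L$ slots, each of which advances one cell per step. Suppose that a slot is empty at cell~$j$. If queue~$j$ is empty, then the slot is empty at cell $j+1$ one step later. Otherwise it is next empty $T_j+1$ steps later, at a cell whose distribution is the $j$th column of~$P$. Accordingly, we define the \emph{ring data} by~\eqref{eq:P} and
\[
\tP_{ij}:=\mathbf 1\{i\equiv j+1\},\qquad \tau_j:=(1+\E T_j)/L,\qquad \ttau_j:=1/L.
\]
Our deterministic arguments will work for \emph{general data}, by which we mean any two stochastic $L\times L$ matrices $P,\tP$, any two strictly positive vectors $\tau,\ttau$, and any $p\in\R_+^L$.

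\begin{definition}
A \emph{flow} is a pair $(x,y)\in\R^L\times\R^L$ such that
\begin{equation}\label{eq:flow}
x+y=Px+\tP y.
\end{equation}
Its \emph{mass} is $m(x,y):=\tau\cdot x+\ttau\cdot y$. An \emph{equilibrium} is a non-negative flow with $x\leq p$ and with $x_i=p_i$ whenever $y_i>0$.
\end{definition}

An equilibrium is determined by its \emph{visit vector} $u=x+y$, since $x=u\wedge p$ and $y=(u-p)^+$. As before, it has a tie at $i$ if $u_i=p_i$.

\begin{lemma}\label{lem:ring}
For the ring data, $Mx+y=te$ if and only if $(x,y)$ is a flow of mass~$t$. In particular, $\Sigma$ is the set of visit vectors of the equilibria of mass~1.
\end{lemma}

\begin{proof}
The entry $M_{ij}$ is the expected number of $k\in\{0,\dots,T_j\}$ with $j+k\equiv i$. Likewise, $M_{i-1,j}$ is the expected number of such $k$ in $\{1,\dots,T_j+1\}$. Hence
\begin{equation}\label{eq:diff}
M_{ij}-M_{i-1,j}=\delta_{ij}-P_{ij}.
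\end{equation}
So the coordinates of $Mx+y$ are all equal if and only if \eqref{eq:flow} holds. Their average is $m(x,y)$, because column~$j$ of $M$ has sum~$L\tau_j$. Finally, \eqref{eq:throughput} reads $M(u\wedge p)+(u-p)^+=e$.
\end{proof}

We return to general data and introduce some notation for a set $S$ of stations. Let $P^S$ be the stochastic matrix whose $j$th column is that of $\tP$ for $j\in S$ and that of $P$ for $j\notin S$. Define $\tau^S$ from $\ttau$ and $\tau$ in the same way. The \emph{$S$-part} of a pair $(x,y)$ is the vector~$z$ that equals $y$ on~$S$ and $x$ off~$S$. Conversely, $[z]_S$ denotes the pair that has $S$-part~$z$ and is zero in the other $L$ coordinates. It is a flow if and only if $z=P^Sz$.

More generally, let $(x,y)$ be a flow with $y=0$ off~$S$. Let $z$ be its $S$-part, and let $d$ equal $-x$ on~$S$ and $0$ off~$S$. Then
\begin{equation}\label{eq:split}
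z-d=P^Sz-Pd,\qquad m(x,y)=\tau^S\cdot z-\tau\cdot d.
\end{equation}
For an equilibrium we normally take $S=\{i\colon y_i>0\}$. Then $z$ and $u$ have the same support and $u\geq P^Sz$, so that
\begin{equation}\label{eq:support}
\text{the support of $u$ is a closed set for $P^S$.}
\end{equation}

A \emph{stationary vector} of a closed class $K$ of~$P^S$ is a vector $v=P^Sv$ that is positive on~$K$ and zero elsewhere.

\begin{lemma}\label{lem:unique}
Let $(x,y)$ be an equilibrium of mass~1 with visit vector~$u$, and let $S=\{i\colon y_i>0\}$.
\begin{enumerate}
\item[(a)] Let $(x',y')$ be a different equilibrium of mass~1, with visit vector~$u'$. Then the sets $G_+:=\{i\colon u_i>u_i'\}$ and $G_-:=\{i\colon u_i<u'_i\}$ are non-empty. Let $j\in G_\pm$. If $x_j\neq x_j'$, then column~$j$ of $P$ is supported in~$G_\pm$. If $y_j\neq y'_j$, then column~$j$ of $\tP$ is supported in~$G_\pm$.
\item[(b)] If $(x,y)$ has no ties, then it is the only equilibrium of mass~1 if and only if $P^S$ is unichain.
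\end{enumerate}
\end{lemma}

\begin{proof}
(a) The differences $x_j-x_j'$ and $y_j-y_j'$ are zero or have the sign of $u_j-u'_j$. The masses are equal, so both signs occur. By~\eqref{eq:flow},
\[
(u-u')^+\leq P(x-x')^++\tP(y-y')^+.
\]
The two sides have the same coordinate sum, so they are equal, and the right side vanishes off~$G_+$. This proves the claim for $G_+$, and the claim for $G_-$ follows by symmetry.

(b) In the absence of ties, $u_j\neq u_j'$ implies $y_j\neq y_j'$ if $j\in S$, and $x_j\neq x_j'$ if $j\notin S$. By~(a), a second equilibrium would give two disjoint non-empty closed sets for~$P^S$.

Conversely, by~\eqref{eq:support} the support of $u$ contains a closed class~$K$. Suppose there is another closed class~$K'$. Choose stationary vectors $v,v'$ of these classes with $\tau^S\cdot v=\tau^S\cdot v'$. Since $x<p$ off~$S$, the pair $(x,y)+\varepsilon[v'-v]_S$ is an equilibrium of mass~1 for small $\varepsilon>0$.
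\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
We show in Section~\ref{sec:proof} that $\Sigma\neq\varnothing$, so only uniqueness and ties concern us here.

(a) Suppose there are two solutions. Since $G_+$ is a non-empty proper subset of the ring, there is $j\in G_+$ with $j+1\notin G_+$. By Lemma~\ref{lem:unique}(a) we have $y_j=y'_j$. Hence $x_j\neq x_j'$, so $p_j>0$ and column~$j$ of $P$ is supported in~$G_+$. In the same way we find $k$ with $p_k>0$ whose column is supported in~$G_-$. The types $j$ and $k$ have no common exit.

(b) Fix $S$, and consider an equilibrium of mass~1 with $\{i\colon y_i>0\}=S$. First suppose that $P^S$ is not unichain, and fix a non-constant row vector $h$ with $hP^S=h$. The row vector $g:=hP-h$ vanishes off~$S$, and it is non-zero because $P$ is unichain. Multiplying \eqref{eq:flow} by $h$ and using $h\tP y=hP^Sy=hy$, we obtain $gp=gx=0$. So $p$ lies in a hyperplane that depends only on~$S$.

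Next suppose that $P^S$ is unichain. Then \eqref{eq:split} determines $z$ as an affine function of~$p_S$. Ties can occur only at stations $i\notin S$, and a tie $z_i=p_i$ again confines $p$ to a fixed hyperplane. Outside all these hyperplanes, Lemma~\ref{lem:unique}(b) applies to any solution.
\end{proof}

\section{Proof of the main result}
\label{sec:proof}

We introduce the fluid model in Section~\ref{sec:fluid} and prove the maximum principle in Section~\ref{sec:max}. We use it in Section~\ref{sec:growth} to identify the growth rates, and in Section~\ref{sec:drain} to show that the other queues drain. The deterministic results in these four subsections hold for general data. Section~\ref{sec:chain} transfers them to the ring.

\subsection{The fluid model}
\label{sec:fluid}

\begin{definition}
A \emph{fluid solution} with initial state $Q(0)\in[0,\infty]^L$ is a pair of non-decreasing functions $X,Y\colon\R_+\to\R_+^L$ such that
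\begin{enumerate}
\item[(F1)] $(X(t),Y(t))$ is a flow of mass $t$ for every $t\geq0$;
\item[(F2)] $Q(t):=Q(0)+pt-X(t)\geq0$ for every $t\geq0$;
\item[(F3)] $Y_i$ is constant on every interval on which $Q_i>0$.
\end{enumerate}
\end{definition}

By (F1) and monotonicity, fluid solutions start at~$0$ and have a common Lipschitz constant. If $(X,Y)$ is a fluid solution and $a>0$, then so is $(X(a\,\cdot),Y(a\,\cdot))/a$, with initial state $Q(0)/a$.

For the ring, let $O_{ij}(t)$ be the number of times $s<t$ at which $C_i(s)=j$. The following lemma is proved in Appendix~\ref{app:fluid}.

\begin{lemma}\label{lem:limit}
The ring can be constructed for all initial states on one probability space, so that the following holds almost surely. We have $O_{ij}(t)=b_{ij}X_j(t)+o(t)$ for $j\geq1$. Moreover, take any sequence of initial states and scales $n\to\infty$ such that $Q(0)/n$ converges in $[0,\infty]^L$. Then $(X(\lfloor n\,\cdot\rfloor),Y(\lfloor n\,\cdot\rfloor))/n$ has a subsequence that converges uniformly on compact sets. Every such limit is a fluid solution for the ring data, with initial state $\lim Q(0)/n$.
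\end{lemma}

\subsection{A maximum principle}
\label{sec:max}

Fix a set $S$ and numbers $y_i>0$ for $i\in S$. We consider Lipschitz functions $Z,D$ from an interval to~$\R^L$ with the following properties:
\begin{equation}\label{eq:ZD}
\begin{gathered}
Z-D=P^SZ-PD,\qquad D\geq0,\qquad D_i=0\text{ for }i\notin S,\\
Z_i\text{ has slope }-y_i\text{ on every interval on which }D_i>0.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:zero}
Let $z\leq0\leq d$ satisfy $z-d=P^Sz-Pd$, and suppose that $d_i=0$ whenever $z_i=0$. If $z_i=0$, then $z_j=d_j=0$ for all $j$ that lead to~$i$ under~$P^S$.
\end{lemma}

\begin{proof}
If $z_i=0$, then $0=(P^Sz)_i-(Pd)_i$ is a sum of non-positive terms. So $z_j=0$ whenever $P^S_{ij}>0$, and we can iterate.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $Z,D$ satisfy~\eqref{eq:ZD}. Let $K$ be a closed class of $P^S$ with stationary vector~$v$, and suppose that $Z_i\leq0$ throughout for $i\notin K$. Put
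\[
\mu(t):=\max_{i\in K}\frac{Z_i(t)}{v_i},\qquad
\theta:=\min_{i\in K\cap S}\frac{y_i}{v_i},
\]
with $\min\varnothing=\infty$. Then for almost every $t$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\mu'(t)\leq-\theta$;
\item[(ii)] $Z_j(t)=\mu(t)v_j$ and $D_j(t)=0$ for all $j$ that lead to~$K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ be an interior point at which $\mu'(t)$ exists and exceeds~$-\theta$. The function $Z-\mu v$ is non-positive. Since $P^Sv=v$, it satisfies the first equation in~\eqref{eq:ZD} in place of~$Z$.

Suppose that its $i$th coordinate vanishes at~$t$ while $D_i(t)>0$. Then $i\in S$, and this coordinate has derivative $-y_i-\mu'(t)v_i<0$ at a point where it is maximal. This is impossible. So Lemma~\ref{lem:zero} applies to $z=Z(t)-\mu(t)v$ and $d=D(t)$. As $z$ vanishes somewhere on~$K$, we obtain~(ii).
\end{proof}

\subsection{Growth rates in the fluid model}
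\label{sec:growth}

The next theorem is the core of the paper.

\begin{theorem}\label{thm:growth}
Suppose that there is a fluid solution with $Q(0)=0$. Then there is an equilibrium of mass~1. Every fluid solution with $Q(0)=0$ satisfies
\[
X_r(t)+Y_r(t)\leq t\,\max\{x_r+y_r\colon (x,y)\text{ is an equilibrium of mass }1\}
\]
for all $r$ and~$t$. If $(x,y)$ is the only equilibrium of mass~1, then $(X(t),Y(t))=t(x,y)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the envelope is an equilibrium.}
The set of fluid solutions with $Q(0)=0$ is invariant under scaling, and it is compact by the Arzel\`a--Ascoli theorem. Let $\hat u_i$ be the maximum of $X_i(1)+Y_i(1)$ over this set, and put $\hat x:=\hat u\wedge p$ and $\hat y:=(\hat u-p)^+$. Every solution in the set satisfies $X(t)+Y(t)\leq t\hat u$ by scaling, and hence $X(t)\leq t\hat x$ by~(F2). If $s$ is the last zero of $Q_i$ in $[0,t]$, then by~(F3),
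\[
Y_i(t)=Y_i(s)=X_i(s)+Y_i(s)-p_is\leq s\hat y_i\leq t\hat y_i.
\]
Therefore
\begin{equation}\label{eq:envelope}
(X(t),Y(t))\leq t(\hat x,\hat y).
\end{equation}
By~\eqref{eq:flow}, it follows that $\hat x+\hat y=\hat u\leq P\hat x+\tP\hat y$. The two sides have the same coordinate sum, so equality holds. Thus $(\hat x,\hat y)$ is an equilibrium, and its mass is at least~1 by~\eqref{eq:envelope}.

Fix~$r$. We will join $(\hat x,\hat y)$ to an equilibrium of mass at most~1 by a continuous path of equilibria along which $x_r+y_r=\hat u_r$. The path then passes through an equilibrium of mass~1, which proves the first two claims. In the case of uniqueness, this gives $(\hat x,\hat y)\leq(x,y)$. So $(X(t),Y(t))\leq t(x,y)$, and equality holds because both sides have mass~$t$.

\medskip
\emph{Step 2: admissible systems.}
For the matrix $P^S$ with $S=\{i\colon\hat y_i>0\}$, choose a closed class $K_0$ to which $r$ leads, and choose $c\in K_0$. Consider an equilibrium $(x,y)$, with $S=\{i\colon y_i>0\}$, together with a non-decreasing Lipschitz family of flows $(X(t),Y(t))$, $0\leq t\leq1$, starting at~$0$. We call this system \emph{admissible} if
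\begin{enumerate}
\item[(A1)] $(X(t),Y(t))\leq t(x,y)$ for all $t$, and $m(X(1),Y(1))\leq1$;
\item[(A2)] for $i\in S$, $Y_i$ is constant on every interval on which $X_i(t)<p_it$;
\item[(A3)] $K_0$ is a closed class of $P^S$ to which $r$ leads, $x_r+y_r=\hat u_r$, and $(X_c(1),Y_c(1))=(x_c,y_c)$.
\end{enumerate}
The equilibrium $(\hat x,\hat y)$, together with a fluid solution that attains~$\hat u_c$, is admissible.

For an admissible system, let $Z(t)$ be the $S$-part of $(X(t),Y(t))-t(x,y)$. Let $D_i(t):=p_it-X_i(t)$ for $i\in S$, and $D_i:=0$ otherwise. By (A1) we have $Y=0$ off~$S$, $Z\leq0$ and $D\geq0$. By \eqref{eq:split} and~(A2), the functions $Z,D$ satisfy~\eqref{eq:ZD}.

\medskip
\emph{Step 3: removing a circulation.}
Suppose that $P^S$ has a closed class $K\neq K_0$ that meets~$S$. Take $v,\mu,\theta$ as in Lemma~\ref{lem:max}, choose $a\in K\cap S$ with $y_a/v_a=\theta$, and put $\phi:=Y_a/v_a$. We will show that
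\[
(x^*,y^*):=(x,y)-\theta[v]_S,\qquad (X^*,Y^*):=(X,Y)-\phi\,[v]_S
\]
is again an admissible system.

We first check that $(x^*,y^*)\geq0$. Let $z$ be the $S$-part of $(x,y)$, and let $\theta_0:=\min_{i\in K}z_i/v_i$. If this minimum is attained at some $i\notin S$, then
\[
\theta_0v_i=z_i=x_i+y_i\geq(P^Sz)_i\geq\theta_0(P^Sv)_i=\theta_0v_i.
\]
So it is also attained at every $j\in K$ with $P^S_{ij}>0$. Going backwards along a path from $a$ to~$i$, we find that it is attained at a point of~$S$. Hence $\theta_0=\theta$ and $(x^*,y^*)\geq0$. As $x^*=x$ on~$S$, the whole segment from $(x,y)$ to $(x^*,y^*)$ consists of equilibria. The new set $S^*:=\{i\colon y_i^*>0\}$ is contained in $S\setminus\{a\}$, and it differs from $S$ only inside~$K$.

Next we identify $\mu$. The function $g:=\mu-Z_a/v_a=\mu+\theta t-\phi$ is Lipschitz and non-negative, and $g(0)=0$. When $g(t)>0$, alternative~(ii) of Lemma~\ref{lem:max} fails. So at almost every such~$t$ we have $g'(t)\leq-\phi'(t)\leq0$. It follows that $g\equiv0$, that is,
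\begin{equation}\label{eq:mu}
\mu(t)=\phi(t)-\theta t.
\end{equation}
Consequently, the $S$-part of $(X^*(t),Y^*(t))-t(x^*,y^*)$ equals $Z(t)-\mu(t)v\leq0$. The other coordinates have not changed, and $\phi\geq0$, so (A1) holds.

We now show that $(X^*,Y^*)$ is non-decreasing. Where $\phi'(t)=0$, its derivative equals that of $(X,Y)$. Where $\phi'(t)>0$, \eqref{eq:mu} gives $\mu'(t)>-\theta$. At almost every such $t$, alternative~(ii) holds, so for $j\in K$ the function $Z_j-\mu v_j$ attains its maximum~$0$ at~$t$ and has derivative~$0$. Every modified coordinate of $(X^*,Y^*)$ then has derivative equal to the corresponding coordinate of $(x^*,y^*)$, which is non-negative.

For $i\in S^*$ we have $X_i^*=X_i$ and $0\leq(Y_i^*)'\leq Y_i'$ almost everywhere, which gives~(A2). Finally, no state that leads to $K_0$ lies in~$K$. So (A3) is preserved, and $x_r+y_r$ is constant along the segment.

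\medskip
\emph{Step 4: the last segment.}
Step~3 makes $S$ strictly smaller. After finitely many repetitions, we reach an admissible system in which the union $H$ of the closed classes other than $K_0$ is disjoint from~$S$. Let $G$ be the set of states that lead to~$K_0$. Since $Z\leq0$ on $[0,1]$, the slope condition in~\eqref{eq:ZD} shows that $Z_i(1)=0$ implies $D_i(1)=0$. We have $Z_c(1)=0$ by~(A3), so Lemma~\ref{lem:zero} gives
\begin{equation}\label{eq:tight}
(x_j,y_j)=(X_j(1),Y_j(1))\qquad\text{for all }j\in G.
\end{equation}

The set $H$ is closed for $P$, and $y=0$ on~$H$. Summing \eqref{eq:flow} over $H$ therefore shows that no flow enters $H$ from outside. Hence the restrictions of $(x,y)$ to $H$ and to its complement, extended by zero, are both equilibria. We scale the first one down to~$0$. This gives a segment of equilibria on which $x_r+y_r$ is constant, because $r\notin H$.

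By~\eqref{eq:support}, the support of the remaining equilibrium is closed for~$P^S$. It avoids~$H$, so it lies in~$G$. By~\eqref{eq:tight} and~(A1), the mass of this equilibrium is at most $m(X(1),Y(1))\leq1$. This completes the path.
\end{proof}

\subsection{Stability of the reduced fluid model}
\label{sec:drain}

We say that a set $S$ is \emph{regular} if $P^S$ is unichain and there is a flow $(x,y)$ of mass~1 with
\begin{equation}\label{eq:regular}
x_i=p_i\text{ and }y_i>0\text{ for }i\in S,\qquad y_i=0\text{ for }i\notin S.
\end{equation}

\begin{theorem}\label{thm:drain}
If $S$ is regular, then there is $\delta<\infty$ such that every fluid solution with $\abs{Q_S(0)}\leq1$ and $Q_i(0)=\infty$ for $i\notin S$ satisfies $Q_S(t)=0$ for all $t\geq\delta$.
\end{theorem}

\begin{proof}
Let $K$ be the closed class of $P^S$ and $v$ a stationary vector. The kernel of $I-P^S$ is spanned by~$v$, and its range consists of the vectors with coordinate sum~$0$. So there is a unique linear map $\Gamma$ such that, for all $d\in\R^L$,
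\[
(I-P^S)\Gamma d=(I-P)d,\qquad\tau^S\cdot\Gamma d=\tau\cdot d.
\]
Let $D$ equal $Q$ on $S$ and $0$ off~$S$, and put $Z:=\Gamma D$. The flow $(X(t),Y(t))-t(x,y)$ has mass~$0$, and its second component vanishes off~$S$. By~\eqref{eq:split}, its $S$-part is $Z(t)-Z(0)$. Hence $Z,D$ satisfy~\eqref{eq:ZD}. Both $\abs{Z(0)}$ and the Lipschitz constant of~$Z$ are bounded uniformly over the solutions in question.

We first deal with the set $V$ of states outside~$K$, if there are any. Let $P_V$ be the restriction of $P^S$ to $V\times V$, and put $w:=(I-P_V)^{-1}e$. Then $w\geq e$ and $P_Vw=w-e$. Put $\nu:=\max_{i\in V}Z_i/w_i$. Suppose that $\nu(t)>0$ and that the maximum is attained at~$i$. There are no steps from $K$ into~$V$, so if $D_i(t)=0$, then
\[
Z_i(t)\leq(P^SZ(t))_i\leq\nu(t)(w_i-1)<Z_i(t),
\]
a contradiction. Hence $D_i(t)>0$, and $\nu'(t)=-y_i/w_i$ if the derivative exists. It follows that $Z\leq0$ on~$V$ from some time $\delta_1$ onwards, where $\delta_1$ does not depend on the solution.

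Now apply Lemma~\ref{lem:max} on $[\delta_1,\infty)$. Every state leads to~$K$, so alternative~(ii) implies $D(t)=0$, hence $Z(t)=0$ and $\mu(t)=0$. Therefore $\mu'\leq-\theta$ at almost all times at which $\mu>0$. Since $\mu(\delta_1)$ is uniformly bounded, $Z\leq0$ from some fixed time $\delta$ onwards. Then $\tau\cdot D=\tau^S\cdot Z\leq0$, and so $D=0$.
\end{proof}

\subsection{From the fluid model to the Markov chain}
\label{sec:chain}

We use the following form of Foster's criterion, which is proved in Appendix~\ref{app:foster}. Here $\|\cdot\|_\gamma$ is the $L^\gamma$-norm.

\begin{lemma}\label{lem:foster}
Let $\eta$ be a countable Markov chain, let $f$ be a $\Z_+$-valued function with finite sublevel sets, and let $\gamma\in\{1,2\}$. Assume that $\|f(\eta(k))\|_\gamma<\infty$ for all~$k$ and all initial states. Assume also that, for some positive integers $\delta$ and~$n_0$,
\[
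\|f(\eta(\delta n))\|_\gamma\leq n/2\qquad\text{whenever }f(\eta(0))=n>n_0.
\]
Then $\eta$ is stable. If $R$ contains exactly one state of each recurrent class, then the first positive time $\sigma$ at which $\eta$ visits $R$ satisfies $\|\sigma\|_\gamma\leq\kappa(1+f(\eta(0)))$.
\end{lemma}

\begin{proposition}\label{prop:reduced}
Let $S$ be regular for the ring data, with $(x,y)$ as in~\eqref{eq:regular}. Then the reduced chain of $S$ satisfies the conclusions of Lemma~\ref{lem:foster} with $f=\abs{Q_S}$ and $\gamma=2$. In each recurrent class, $(X(t),Y(t))/t\to(x,y)$ almost surely.
\end{proposition}

\begin{proof}
Take an integer $\delta$ as in Theorem~\ref{thm:drain}. By that theorem and Lemma~\ref{lem:limit}, $\abs{Q_S(\delta n)}/n\to0$ almost surely along any sequence of initial states with $\abs{Q_S(0)}=n\to\infty$. These variables are bounded by $1+L\delta$, so they also converge in~$L^2$, and Lemma~\ref{lem:foster} applies.

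In a recurrent class, $(X(t),Y(t))/t$ has an almost sure limit $(x',y')$ by the ergodic theorem. By Lemma~\ref{lem:limit}, $t(x',y')$ is a fluid solution with $Q_S(0)=0$. Thus $y'=0$ off~$S$, and $x'=p$ on $S$ by Theorem~\ref{thm:drain}. So $(x',y')-(x,y)$ is a flow $[z]_S$ of mass~$0$. As $P^S$ is unichain, $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:limit} to a fixed initial state. Almost surely, every limit point of $(X(n),Y(n))/n$ is the value at time~1 of a fluid solution with $Q(0)=0$. In particular, such a solution exists. Theorem~\ref{thm:growth} and Lemma~\ref{lem:ring} show that the closed and bounded set $\Sigma$ is non-empty, and they give~(a). They also give~(b), since $A(t)/t\to p$ and $O_{ij}(t)=b_{ij}X_j(t)+o(t)$.

In the situation of~(c), $S$ is regular by Lemma~\ref{lem:unique}(b). Proposition~\ref{prop:reduced} and Lemma~\ref{lem:limit} give the claims about the reduced chain. Let $E_s$ be the event that no queue outside $S$ is empty at any time $t\geq s$. By~(b), $\PP(E_s)\to1$ as $s\to\infty$. Start a reduced chain at time~$s$ from $(Q_S(s),C(s))$, and drive it by the same arrivals and exit decisions as the original chain. On~$E_s$ it coincides with $(Q_S,C)$ forever. A stable chain is tight, so $Q_S$ is tight.

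By the same coupling, (d) follows if the reduced chain has a state that can be reached from all states and has a positive holding probability. If $S$ contains all stations, we take the empty state. Otherwise fix $j\notin S$, and suppose that no vehicles arrive for a while. Every slot eventually becomes occupied. Since all $q_{ik}$ lie in $(0,1)$, an occupied slot can with positive probability either stay occupied for any given time or next be empty at any given cell. In this way we can first empty the queues in~$S$, and then fill every slot from queue~$j$ and keep it filled. The resulting state has both properties.
\end{proof}

\begin{remark}
A cell without an on-ramp ($p_i=0$ and $Q_i(0)=0$) produces a tie if $u_i=0$. Such ties may be ignored in~(c). To see this, replace column~$i$ of $P$ and $\tau_i$ by column~$i$ of $\tP$ and~$\ttau_i$, put $p_i=2$, and count every vacancy of cell~$i$ in~$X_i$. The visit vectors of the equilibria of mass~1 do not change. In the fluid model, $i$ now acts as a saturated station without a tie. The proof then applies with queue~$i$ absent from the reduced chain.
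\end{remark}

\begin{remark}
Steps 3 and~4 of the proof of Theorem~\ref{thm:growth} also compute a point of~$\Sigma$, in the manner of parametric pivoting~\cite{CPS}. Start from the equilibrium $(p,te-\rho)$ with $t$ large, and subtract multiples of $[v]_S$ for closed classes that meet~$S$. If no such class is left, then $y=0$, and we scale $x$ down. Stop when the mass reaches~1. At most $L$ stationary vectors are needed.
\end{remark}

\section{Boundary cases}
\label{sec:boundary}

\subsection{One critically loaded station}

Assume the hypothesis of Theorem~\ref{thm:critical}, and put $y:=e-\rho$ and $S:=\{i\colon i\neq c\}$. By Lemma~\ref{lem:ring}, $(p,y)$ is a flow of mass~1. Every station leads to $c$ under~$P^S$, so $S$ is regular. We have $p_c>0$: this is clear if $L=1$, and otherwise \eqref{eq:flow} gives $p_c\geq y_{c-1}>0$.

\begin{lemma}\label{lem:collapse}
There is an integer $\delta$ such that every fluid solution with $\abs{Q(0)}\leq1$ satisfies $Q_S(\delta)=0$.
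\end{lemma}

\begin{proof}
As in~\cite{SKMB}, we use the workload $W:=MQ$. By Lemma~\ref{lem:ring}, $W(t)=W(0)-yt+Y(t)$. In particular, $W_c$ is non-decreasing. By~\eqref{eq:diff},
\begin{equation}\label{eq:circ}
Q_i(t)=0\quad\text{implies}\quad W_{i-1}(t)\geq W_i(t).
\end{equation}
If $\max_iW_i>W_c$, then some maximizer $i\neq c$ has $W_{i-1}<W_i$, and hence $Q_i>0$. So $\max_iW_i-W_c$ decreases at rate at least $\min_{i\in S}y_i$ while it is positive. It therefore vanishes from some fixed time $\delta_0$ onwards.

Suppose that $t>\delta_0$ and $Q_c(t)=0$. Then $W_{c-1}(t)=W_c(t)$ by~\eqref{eq:circ}. If $Q_{c-1}(t)$ were positive, then $W_{c-1}-W_c$ would be strictly decreasing near~$t$, and so positive just before~$t$. Thus $Q_{c-1}(t)=0$, and continuing around the ring we obtain $Q(t)=0$.

It follows that after time $\delta_0$, $W_c>0$ implies $Q_c>0$. So $W_c$ is locally constant where it is positive, and hence constant on $[\delta_0,\infty)$. If the constant is~$0$, then $Q=0$ on this interval. Otherwise $Y_c$ is constant there. We can then restart the solution at time $\delta_0$, replace $Q_c$ by~$\infty$, and apply Theorem~\ref{thm:drain} after scaling.
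\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
The empty state is not positive recurrent by~\cite[Theorem~3.4]{SKMB}. To prove recurrence, it suffices to find a finite set that is reached from every state with probability at least~$1/4$. Let $R$ and $\sigma$ be as in Lemma~\ref{lem:foster} for the reduced chain of~$S$. We couple the reduced chain to the original one, so that they agree until queue~$c$ empties.

\medskip
\emph{Step 1: reaching $R$.}
Fix $\varepsilon>0$ and put $F:=\{\abs{Q_S}\leq\varepsilon Q_c\}$. Outside~$F$ we have $\abs Q\leq(1+1/\varepsilon)\abs{Q_S}$. By Lemmas~\ref{lem:limit} and~\ref{lem:collapse} and bounded convergence, there is $n_0$ such that
\[
\E\bigl[\abs{Q(\delta n)}\,\mathbf 1\{Q(\delta n)\notin F\}\bigr]\leq n/2
\qquad\text{whenever }\abs{Q(0)}=n>n_0.
\]
Iterating this bound shows that the chain almost surely reaches $F\cup\{\abs Q\leq n_0\}$.

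Now start in~$F$ with $\abs{Q(0)}>n_0$. Proposition~\ref{prop:reduced} and Markov's inequality give
\[
\PP(\sigma\geq Q_c(0))\leq\kappa\bigl(\varepsilon+1/Q_c(0)\bigr)\leq1/2,
\]
if we take $\varepsilon$ small and then $n_0$ large. Queue~$c$ loses at most one vehicle per step. So with probability at least $1/2$, the original chain reaches a state with $(Q_S,C)\in R$.

\medskip
\emph{Step 2: descending along $R$.}
Start from a state with $(Q_S,C)\in R$. Let $0=\sigma_0<\sigma_1<\cdots$ be the visits of the reduced chain to its starting point. The lengths $\ell_n:=\sigma_n-\sigma_{n-1}$ are i.i.d.\ with $\E\ell_1^2<\infty$. With $X_c$ computed in the reduced chain, put
\[
\zeta_n:=Q_c(0)+A_c(\sigma_n)-X_c(\sigma_n).
\]
This is a random walk on $\Z$ with $\abs{\zeta_n-\zeta_{n-1}}\leq\ell_n$. Its steps have mean~$0$, because $X_c(t)/t\to p_c$ by Proposition~\ref{prop:reduced}. They are not degenerate, because $A_c$ is independent of the reduced chain and $0<p_c<1$. Hence, for every positive integer~$J$, the time $N:=\min\{n\colon\zeta_n\leq J\}$ is almost surely finite.

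The expected number of visits of $\zeta$ to a level $k>J$ before time~$N$ is at most $\kappa(k-J)$, whatever the starting point. This standard bound follows by splitting the path at its minimum, which has at most $k-J$ possible values, and using that the ladder height renewal sequences are bounded; see~\cite[Section~19]{Spitzer}. Therefore
\[
\PP(\ell_n\geq\zeta_{n-1}\text{ for some }1\leq n\leq N)\leq\kappa\sum_{k>J}k\,\PP(\ell_1\geq k).
\]
Since $R$ is finite and $\E\ell_1^2<\infty$, we can fix $J$ so that the right side is at most $1/2$ for all starting points in~$R$. Outside the event on the left, the two chains agree up to time~$\sigma_N$. At that time the original chain is in the finite set $\{(Q_S,C)\in R,\ Q_c\leq J\}$. The union of this set with $\{\abs Q\leq n_0\}$ has the required property.
\end{proof}

\subsection{A throughput that obeys the arcsine law}

\begin{proof}[Proof of Proposition~\ref{prop:arcsine}]
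Vehicles of types $1,2,3,4$ occupy the sets of cells $\{2\}$, $\{3,4\}$, $\{4\}$ and $\{1,2\}$, respectively. Counting how each cell spends its time gives, up to bounded errors,
\begin{equation}\label{eq:four}
\begin{aligned}
X_1+Y_1+X_4&=t,&\qquad X_2+Y_2&=Y_1,\\
X_3+Y_3+X_2&=t,&\qquad X_4+Y_4&=Y_3.
\end{aligned}
\end{equation}
The equilibria of mass~1 satisfy the same equations exactly, with $t=1$. In such an equilibrium $u_2=y_1$, and $y_1>0$ forces $x_1=\alpha$. Hence $u_2\leq1-\alpha<\beta$, and the same bound holds for~$u_4$. By Theorem~\ref{thm:main}(a), queues 2 and~4 grow linearly, so $Y_2$ and $Y_4$ are almost surely bounded.

From now on, $O(1)$ denotes an almost surely bounded process. By~\eqref{eq:four},
\begin{equation}\label{eq:two}
X_i(t)+Y_1(t)+Y_3(t)=t+O(1)\quad(i=1,3),\qquad X_2=Y_1+O(1).
\end{equation}
In particular, $Q_1-Q_3=\Delta+O(1)$, where $\Delta:=A_1-A_3$ is a centered random walk. On a time interval on which $Q_1$ and $Q_3$ are both positive, $Y_1$ and $Y_3$ are constant. By~\eqref{eq:two}, both queues are then served at unit rate, up to a bounded error. They receive at most one vehicle per step, so $Q_1\wedge Q_3=O(1)$. Thus
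\[
Q_1=\Delta^++O(1),\qquad Q_3=(-\Delta)^++O(1),\qquad Y_1(t)+Y_3(t)=(1-\alpha)t+o(t).
\]

By Donsker's theorem, $\Delta(n\,\cdot)/\sqrt n$ converges in law to a Brownian motion $\mathcal W$ with positive variance. The processes $Y_i(n\,\cdot)/n$, interpolated linearly, are uniformly Lipschitz and hence tight. In any joint limit $(\mathcal W,\bar Y_1,\bar Y_3)$ we have $\bar Y_1(t)+\bar Y_3(t)=(1-\alpha)t$. Moreover, $\bar Y_1$ is constant on intervals where $\mathcal W>0$, and $\bar Y_3$ is constant on intervals where $\mathcal W<0$. The zero set of $\mathcal W$ has measure~$0$, so
\[
\bar Y_1(t)=(1-\alpha)\int_0^t\mathbf 1\{\mathcal W(s)<0\}\,\mathrm ds.
\]
By~\eqref{eq:two}, $X_2(n\,\cdot)/n$ converges in law to this process, and L\'evy's arcsine law gives the first claim.

On the event that $X_2(t)/t$ converges, the uniform distance on $[0,1]$ from $X_2(n\,\cdot)/n$ to the set of linear functions tends to~$0$. This distance converges in law to the corresponding distance for $\bar Y_1$, which is almost surely positive. So the event has probability~$0$.
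\end{proof}

\section{A related model}
\label{sec:related}

In the taxicab model of Fayolle and Lasgouttes~\cite{FL}, a single server visits $L$ queues. If it finds a customer at queue~$j$, it removes that customer and moves to queue~$i$ with probability~$P_{ij}$. If not, it moves to queue~$i$ with probability~$\tP_{ij}$. (Our matrices are the transposes of theirs.) During each move, a random vector of new customers joins the queues. Given the origin~$j$ and the kind of move, the destination and this vector have a fixed joint law and are independent of the past. The vector has mean $\tau_jp$ for a loaded move and $\ttau_jp$ for an empty move. Here $p$ is the vector of arrival rates, and $\tau_j,\ttau_j$ are the mean travel times.

Let $\mathcal L$ be the Markov chain formed by the position of the server and the queue lengths $Q(n)$ at the $n$th visit. As in~\cite{FL}, we assume that it is irreducible. Put $\hat\rho:=(\tau-\ttau)\cdot p$. Theorems 2 and~4 of~\cite{FL} show that if $\mathcal L$ is positive recurrent, then $\hat\rho<1$, and the stationary law $F$ of the position and the mean time $\bar\tau>0$ between visits satisfy
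\begin{equation}\label{eq:FL}
F=\tP F+\bar\tau(P-\tP)p,\qquad \bar\tau(1-\hat\rho)=\ttau\cdot F,\qquad F_i>\bar\tau p_i\ \text{ for all }i.
\end{equation}
They prove sufficiency when $P=\tP$, and for $P\neq\tP$ under further conditions on the chains obtained by saturating some of the queues. They conjecture that those further conditions are not needed.

\begin{theorem}\label{thm:taxi}
Suppose that $\mathcal L$ is irreducible, $\tP$ is unichain, and all $\tau_j$ and $\ttau_j$ are positive. If \eqref{eq:FL} holds for some probability vector $F$ and some $\bar\tau>0$, then $\mathcal L$ is positive recurrent.
\end{theorem}

\begin{proof}
Put $y:=F/\bar\tau-p$. Then \eqref{eq:FL} says that $(p,y)$ is a flow of mass~1 with all $y_i>0$. So the set of all stations is regular for the data $(P,\tP,\tau,\ttau,p)$.

Construct $\mathcal L$ from $2L$ independent i.i.d.\ sequences of destinations and arrival vectors, one for each origin and kind of move. Let $X_i(n)$ and $Y_i(n)$ count the loaded and the empty moves from~$i$ among the first $n$ moves. By the strong law of large numbers, almost surely and uniformly in the initial state,
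\[
X(n)+Y(n)=PX(n)+\tP Y(n)+o(n),\qquad
Q(n)=Q(0)+m(X(n),Y(n))\,p-X(n)+o(n).
\]
Also $\abs{X(n)+Y(n)}=n$, and $Y_i$ increases only when $Q_i=0$.

Scale time and space by $n=\abs{Q(0)}\to\infty$, and let $(\bar X,\bar Y)$ be a subsequential limit. The function $s\mapsto m(\bar X(s),\bar Y(s))$ is Lipschitz and increases at rate at least $\min_j(\tau_j\wedge\ttau_j)>0$. If we take it as the new time variable, then $(\bar X,\bar Y)$ becomes a fluid solution. By Theorem~\ref{thm:drain}, there is an integer $\delta$ such that $\abs{Q(\delta n)}/n\to0$ almost surely.

The variable $\abs{Q(\delta n)}$ is at most $n$ plus the total size of the first $\delta n$ arrival vectors in all $2L$ sequences. Hence $\abs{Q(\delta n)}/n$ is uniformly integrable, and Lemma~\ref{lem:foster} with $\gamma=1$ completes the proof.
\end{proof}

The same time change allows us to apply Theorem~\ref{thm:growth} to an overloaded taxicab with positive mean travel times. If there is only one equilibrium of mass~1, and $u$ is its visit vector, then $Q(n)/n\to(p-u)^+/\abs u$ almost surely.

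\section{Concluding remarks}
\label{sec:conclusion}

When the throughput equation has a unique solution, we have shown that it determines the throughputs and growth rates of the ring. When there are no ties, it also identifies a stable subsystem. The cyclic form of $\tP$ played no part in Theorems \ref{thm:growth} and~\ref{thm:drain}, which is why they apply to the taxicab model as well.

Three questions remain. We have not classified recurrence when two or more stations are critically loaded; for Jackson networks the answer depends only on their number~\cite{Popov}. In overload, a queue with a tie grows sublinearly by Theorem~\ref{thm:main}(b), but we do not describe its fluctuations or their effect on the other queues. Finally, when the solution is not unique we have only the bound in Theorem~\ref{thm:main}(a). Proposition~\ref{prop:arcsine} shows that a full description of that case must allow for random fluid limits.

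\begin{thebibliography}{99}

\bibitem{AFSW} I.~Adan, S.~Foss, S.~Shneer and G.~Weiss. Local stability in a transient Markov chain. \emph{Statist. Probab. Lett.} 165, 2020. arXiv:1511.06094.

\bibitem{CM} H.~Chen and A.~Mandelbaum. Discrete flow networks: bottleneck analysis and fluid approximations. \emph{Math. Oper. Res.} 16:408--446, 1991.

\bibitem{CPS} R.~W. Cottle, J.-S. Pang and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{Dai} J.~G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5:49--77, 1995.

\bibitem{DW} J.~G. Dai and G.~Weiss. Stability and instability of fluid models for reentrant lines. \emph{Math. Oper. Res.} 21:115--134, 1996.

\bibitem{FL} G.~Fayolle and J.-M. Lasgouttes. A state-dependent polling model with Markovian routing. Preprint, 1994; in \emph{Stochastic Networks}, IMA Vol. Math. Appl. 71, Springer, 1995. arXiv:1207.3233.

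\bibitem{GM} J.~B. Goodman and W.~A. Massey. The non-ergodic Jackson network. \emph{J. Appl. Probab.} 21:860--869, 1984.

\bibitem{Popov} S.~Popov. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183, 2026.

\bibitem{RFZ} M.~Remerova, S.~Foss and B.~Zwart. Random fluid limit of an overloaded polling model. \emph{Adv. Appl. Probab.} 46:76--101, 2014.

\bibitem{RS} A.~N. Rybko and A.~L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Probl. Inf. Transm.} 28:199--220, 1992.

\bibitem{Spitzer} F.~Spitzer. \emph{Principles of Random Walk}, 2nd edition. Springer, 1976.

\bibitem{SBKM} P.~J. Storm, S.~Bhulai, W.~Kager and M.~Mandjes. Roundabout model with on-ramp queues: exact results and scaling approximations. \emph{Phys. Rev. E} 101:012311, 2020.

\bibitem{SKMB} P.~J. Storm, W.~Kager, M.~Mandjes and S.~Borst. Stability of a stochastic ring network. \emph{Performance Evaluation} 162:102355, 2023. Numbering refers to arXiv:2206.07006.

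\bibitem{TG} L.~Tassiulas and L.~Georgiadis. Any work-conserving policy stabilizes the ring with spatial re-use. \emph{IEEE/ACM Trans. Netw.} 4:205--208, 1996.

\end{thebibliography}

\appendix

\section{Fluid limits}
\label{app:fluid}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Sample the arrival processes in advance. For each $j$, also sample i.i.d.\ copies $T_j^{(k)}$ of~$T_j$, and assign $T_j^{(k)}$ to the $k$th vehicle that enters from queue~$j$. Let $N_{ij}^{(k)}$ be the corresponding numbers of visits. Finally, for each cell and type, sample the remaining time on the ring of a vehicle of that type that is in that cell at time~$0$. All these variables are independent, and they determine the chain from every initial state.

The difference between $O_{ij}(t)$ and $\sum_{k\leq X_j(t)}N_{ij}^{(k)}$ is due to the vehicles that are on the ring at time~$0$ or at time~$t$. It is therefore at most $L\max_{k\leq t}T_j^{(k)}$ plus a finite random constant. This is almost surely $o(t)$, because $\E T_j<\infty$. Since $X_j(t)\leq t$, the strong law of large numbers gives $O_{ij}(t)=b_{ij}X_j(t)+o(t)$, uniformly in the initial state. From $X_i(t)+Y_i(t)+\sum_{j\geq1}O_{ij}(t)=t$ we obtain
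\[
MX(t)+Y(t)=te+o(t),\qquad\text{and also}\qquad Q(t)=Q(0)+pt-X(t)+o(t).
\]

The coordinates of $X$ and $Y$ increase by at most~1 per step. So the scaled processes have subsequences that converge uniformly on compact sets. Every limit satisfies (F1), by Lemma~\ref{lem:ring}, and~(F2). If a limiting queue length is positive on a compact interval, then for large~$n$ the actual queue is non-empty throughout the corresponding interval. This gives~(F3).
\end{proof}

\section{Hitting times}
\label{app:foster}

\begin{proof}[Proof of Lemma~\ref{lem:foster}]
Let $F:=\{f\leq n_0\}$. Put $t_0:=0$ and $t_{k+1}:=t_k+\delta f(\eta(t_k))$, and let $N$ be the first $k$ with $\eta(t_k)\in F$. By the strong Markov property and induction,
\[
\|f(\eta(t_k))\mathbf 1\{k<N\}\|_\gamma\leq2^{-k}f(\eta(0)).
\]
Hence $N$ is almost surely finite, and $\|t_N\|_\gamma\leq2\delta f(\eta(0))$. So the finite set $F$ is visited infinitely often from every initial state. It follows that every recurrent class meets~$F$, and that the chain almost surely enters a recurrent class.

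There are thus $k_0$ and $\varepsilon>0$ such that, from each state in~$F$, the chain visits $R$ at one of the times $1,\dots,k_0$ with probability at least~$\varepsilon$. Let a trial consist of $k_0$ steps from a state in~$F$, followed by a return to~$F$. By the first part and the moment assumption, the duration of a trial has $L^\gamma$-norm at most~$\kappa$. More than $k$ trials are needed with probability at most $(1-\varepsilon)^k$. Minkowski's inequality now gives
\[
\|\sigma\|_\gamma\leq2\delta f(\eta(0))+\kappa\sum_{k\geq0}(1-\varepsilon)^{k/\gamma}.
\]
This is the stated bound, and it implies that $\eta$ is stable.
\end{proof}

\end{document}
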